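# Affine-invariant joint decreasing directions: a sharp threshold for the number of objectives

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 90C05, 65K05, 57R42

**Keywords:** Multiple objective programming; Joint decreasing direction; Linear programming; Affine invariance; Immersion

## Abstract

The linear programming problem by which Grad, Illés and Rigó compute joint decreasing directions involves no norm on the variables. We ask whether its solution can be selected independently of the coordinates so that their Armijo method has only substationary accumulation points, from every starting point. We consider unconstrained problems with $n\ge2$ variables and $m$ objectives, and deterministic rules that see only the current Jacobian and are continuous on a dense open set. If $m\ge2n$, an affine-invariant rule computable by linear programming succeeds for almost every linear perturbation of every $C^2$ problem. If $m<2n$, every affine-invariant rule of this class fails, from some starting point, on a nonempty open set of strongly convex problems. For invariance within blocks of at least two variables each, the threshold is $m=n+b$, where $b$ is the largest block size. When $m=n+1$, affine-invariant rules that return vertices fail even from open sets of starting points.

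## 1. Introduction

Descent methods for multiobjective optimization improve all objectives in every iteration, and most of them need a geometry on the space of variables. Steepest descent takes it from a prescribed norm, see Fliege and Svaiter (2000) and, for other norms, Chayti et al. (2026). Newton's method (Fliege et al., 2009) takes it from the Hessians, and the conditional gradient method (Assunção et al., 2021) from a compact feasible set. General sufficient conditions for the convergence of gradient aggregation schemes are given by Hu et al. (2026).

The method of Grad et al. (2026), which builds on Illés and Lovics (2018), has none of these ingredients. It accepts any solution $q$ of $JF(x)q\leqq-e$ and performs an Armijo search along it. This solution set transforms correctly under every affine change of variables. Hence the method is affine invariant as soon as the linear programming solver is. The choice of the solution matters, however: the convergence theorem stated by Grad et al. (2026) for arbitrary choices is false, see Example 1. This leads to the following question.

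> Can the solution be selected independently of the coordinates so that the method converges?

For one objective and $n\ge2$ variables there is no such selection, because a single derivative does not determine a direction. With more objectives the Jacobian itself can supply the geometry. We determine how many objectives this takes, for deterministic rules that use only the current Jacobian and are continuous on a dense open set. Convergence from all starting points is possible for generic problems **if and only if $m\ge2n$**. If the variables are grouped in blocks of sizes between $2$ and $b$, the latter attained, and invariance is required only within blocks, the condition becomes $m\ge n+b$.

The sufficiency rests on two classical ideas. Steps are measured by their image under the Jacobian, as in Gauss–Newton methods (see Deuflhard, 2004), and the dimension count of Whitney (1936) shows that this generically gives a norm. Our main contribution is the necessity. Whitney (1944) showed that singular points can survive perturbation when $m=2n-1$, but an algorithm might avoid them or step over them. We show that every rule in our class has runs that converge to such points. The closest earlier results known to us are those of Powell (1970) and Byrd et al. (2004) on Newton iterations that approach singular nonstationary points. They concern the Newton direction, whereas here the direction is chosen by an arbitrary invariant rule and the failure persists under perturbation up to the exact threshold.

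Section 2 recalls the method and Section 3 states the main theorem. Sections 4 and 5 prove its two halves. Section 6 treats interior-point rules, vertex rules and blocks of size one, and Section 7 lists open questions.

For vectors, $\leqq$ and $<$ are meant in every component. We write $e$ for the all-one vector, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The Jacobian $JF(x)$ has columns $\partial_iF(x)\in\mathbb R^m$. For an index set $B$, $J_B$ and $q_B$ denote the corresponding columns of $J$ and components of $q$.

## 2. Basic results on joint decreasing directions

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with $n\ge2$, and consider

$$\operatorname{Min}F(x),\qquad x\in\mathbb R^n.\tag{MOP}$$

A point $x$ is *substationary* if $w^TJF(x)=0$ for some $w\geqq0$ with $e^Tw=1$. By Gordan's theorem, this happens exactly when $JF(x)$ lies outside the open set

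$$\Omega=\{J\in\mathbb R^{m\times n}:Jq<0\text{ for some }q\}.$$

The subproblem of Grad et al. (2026) maximizes $q_0$ subject to $Jq+q_0e\leqq0$ and $0\le q_0\le1$. For $J\in\Omega$ its optimal solutions are the pairs $(q,1)$ with

$$Jq\leqq-e.\tag{1}$$

**Definition 2.1.** A *rule* is a map $R:\Omega\to\mathbb R^n$ such that $R(J)$ solves (1).

Throughout, $0<\beta<1$ is fixed. With the rule made explicit, their Algorithm 4.1 reads as follows.

**Algorithm 2.1** Descent with the rule $R$

[Step 1] choose $x^0\in\mathbb R^n$ and set $k=0$

[Step 2] if $JF(x^k)\notin\Omega$, STOP; otherwise put $q^k=R(JF(x^k))$

[Step 3] let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x^k+tq^k)\leqq F(x^k)+\beta t\,JF(x^k)q^k\tag{2}$$

[Step 4] put $x^{k+1}=x^k+t_kq^k$, increase $k$ and return to Step 2

**Definition 2.2.** The rule $R$ *converges on* $F$ if, for every $x^0$, the run stops or has only substationary accumulation points.

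The next statement is the usual Armijo argument.

**Lemma 2.1.** *If an infinite run has an accumulation point, then $t_k\to0$, and $\|q^k\|\to\infty$ along every convergent subsequence. Hence $R$ converges on $F$ if it is bounded near $JF(\bar x)$ for every $\bar x$ that is not substationary.*

**Proof.** By (1) and (2), $F(x^{k+1})\leqq F(x^k)-\beta t_ke$. The value at an accumulation point bounds $F(x^k)$ from below, so $t_k\to0$. Suppose that $x^k$ and $q^k$ are both bounded along a subsequence. Since $JF$ is uniformly continuous on bounded sets, there is $\bar t>0$ such that, along this subsequence and for $0<t\le\bar t$,

$$F(x^k+tq^k)-F(x^k)-tJF(x^k)q^k\leqq(1-\beta)te.$$

Together with (1) this gives (2) for all such $t$, contradicting $t_k\to0$. □

**Example 1.** Let $F(x)=(\|x\|^2,\|x-e_1\|^2)^T$ on $\mathbb R^2$. The substationary points form the segment $[0,1]\times\{0\}$. For $x_2\ne0$ the polyhedron (1) has the single vertex $q=(0,-1/(2x_2))^T$, and a step along it replaces $x_2$ by $x_2-t/(2x_2)$. Since $t$ is rational, a transcendental $x_2$ stays transcendental and never becomes zero. So $x_1$ never changes, and the run is infinite and bounded. For almost every starting point with $x_1^0\notin[0,1]$, no accumulation point is substationary.

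**Remark 1.** Example 1 contradicts Theorem 4.2 of Grad et al. (2026). Its proof infers that $\{q^k\}$ is bounded from $t_k\to0$ and $t_kq^k\to0$, which does not follow. We use none of the convergence statements of that paper.

## 3. Invariant rules and the main theorem

Fix a partition of $\{1,\dots,n\}$ into blocks $B_1,\dots,B_\ell$, and let $b$ be the largest block size. Let $G$ be the group of invertible matrices that are block diagonal for this partition. A single block corresponds to full affine invariance. The substitution $x=\bar x+T\tilde x$ replaces the Jacobian $J$ by $JT$.

**Definition 3.1.** A rule $R$ is *admissible* if there is a dense open set $\Omega_R\subseteq\Omega$ on which $R$ is continuous and

$$JT\in\Omega_R,\qquad R(JT)=T^{-1}R(J)\qquad(J\in\Omega_R,\ T\in G).\tag{3}$$

Runs whose Jacobians lie in $\Omega_R$ are thus mapped to runs by the substitution. Outside $\Omega_R$ the rule is unrestricted.

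**Remark 2.** Continuity on a dense open set holds for every deterministic algorithm that uses arithmetic operations, square roots and comparisons, and halts on each input. Such an algorithm has countably many computation paths. Each is followed on a semialgebraic set, on which the output is continuous. By Baire's theorem the interiors of these sets have dense union.

**Lemma 3.1.** *If $J\in\Omega_R$ and $R(J)_B\ne0$ for a block $B$, then $J_B$ is injective. In particular, for a single block no admissible rule exists when $m<n$.*

**Proof.** Suppose that $Jp=0$ for some $p\ne0$ supported in $B$. For every small $v$ supported in $B$, the matrix $T=I+pv^T$ lies in $G$ and satisfies $JT=J$. Then (3) gives $v^TR(J)=0$, so $R(J)_B=0$. □

Let $\mathcal C$ be the set of $C^2$ maps whose components are strongly convex and have bounded Hessians on $\mathbb R^n$. We equip it with the pseudometric

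$$d(F,\tilde F)=\|JF(0)-J\tilde F(0)\|+\sup_{x,j}\|\nabla^2F_j(x)-\nabla^2\tilde F_j(x)\|.$$

**Theorem 3.2.** *Assume that every block contains at least two variables.*

1. *If $m\ge n+b$, there is an admissible rule, computable by linear programming, that converges on $x\mapsto F(x)+Cx$ for every $C^2$ map $F$ and Lebesgue almost every $C\in\mathbb R^{m\times n}$.*
2. *If $m<n+b$, then for every admissible rule there are a quadratic $F^*\in\mathcal C$ and $\delta>0$ such that every $F\in\mathcal C$ with $d(F,F^*)<\delta$ has a run converging to a point that is not substationary.*
3. *For every $m$, every admissible rule fails to converge on some quadratic map in $\mathcal C$.*

*Consequently, an admissible rule that converges on a dense subset of $\mathcal C$ exists if and only if $m\ge n+b$. For full affine invariance this condition is $m\ge2n$.*

Part 3 shows that the perturbation in part 1 cannot be omitted.

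## 4. An invariant rule for problems with many objectives

Let $m\ge b$. The set $\Omega^*$ of those $J\in\Omega$ whose blocks $J_{B_i}$ are all injective is then open and dense in $\Omega$. For $J\in\Omega^*$ define a norm and a number by

$$\|q\|_J=\sum_{i=1}^{\ell}\|J_{B_i}q_{B_i}\|_1,\qquad\nu(J)=\min\{\|q\|_J:Jq\leqq-e\}.\tag{4}$$

This minimization is a linear programming problem. For a single block it just maximizes $e^TJq$ over (1).

Let $R_{\rm lp}(J)$ be the minimizer for which $(J_{B_1}q_{B_1},\dots,J_{B_\ell}q_{B_\ell})$ is lexicographically smallest. On $\Omega\setminus\Omega^*$ take any solution of (1). The vectors $J_{B_i}q_{B_i}$ are unchanged when $(J,q)$ is replaced by $(JT,T^{-1}q)$, so (3) holds on $\Omega^*$. By Remark 2, $R_{\rm lp}$ is admissible, with $\Omega_R$ the largest open subset of $\Omega^*$ on which it is continuous.

Exact minimization is not needed for convergence. Call a rule *$\Gamma$-short* if $\|R(J)\|_J\le\Gamma\nu(J)$ on $\Omega^*$.

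**Theorem 4.1.** *Let $R$ be $\Gamma$-short, and let all blocks of $JF(x)$ be injective for every $x$. Then $R$ converges on $F$. If also $F\in\mathcal C$, then for each $x^0$ there is $\kappa<\infty$ such that*

$$F(x+u)\leqq F(x)+JF(x)u+\tfrac\kappa2\|u\|_{JF(x)}^2\,e\tag{5}$$

*whenever $F(x)\leqq F(x^0)$ and $u\in\mathbb R^n$. With $\Delta=\sup_x\min_j(F_j(x^0)-F_j(x))$, at most*

$$\frac\Delta\beta\max\left\{1,\frac{\Gamma^2\kappa}{(1-\beta)\varepsilon^2}\right\}$$

*iterations have $1/\nu(JF(x^k))\ge\varepsilon$.*

**Proof.** Let $\bar J\in\Omega^*$ and choose $\bar q$ with $\bar J\bar q\leqq-2e$. For $J$ near $\bar J$, the vector $\bar q$ solves (1), and $\|\cdot\|_J\ge c\|\cdot\|$ with a fixed $c>0$. Hence $\|R(J)\|\le\Gamma\|\bar q\|_J/c$, and Lemma 2.1 gives convergence.

For $F\in\mathcal C$ the level set is compact, so one constant $c$ serves on all of it. Boundedness of the Hessians then gives (5). By (1) and (5), inequality (2) holds whenever $t\kappa\|q^k\|_{JF(x^k)}^2\le2(1-\beta)$. Each iteration in question therefore has $t_k\ge\min\{1,(1-\beta)\varepsilon^2/(\Gamma^2\kappa)\}$. Finally, $\beta\sum_kt_k\le\Delta$. □

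The quantities $\nu$, $\kappa$ and $\Delta$ are unaffected by coordinate changes in $G$. The usual stationarity measure, the least value of $\|J^Tw\|$ over the unit simplex, is at most $\max_{\|q\|\le1}\|q\|_J/\nu(J)$. Thus the order $\varepsilon^{-2}$ agrees with that of steepest descent (Fliege et al., 2019).

**Lemma 4.2** (*cf. Whitney, 1936*)**.** *If $m\ge n+b$ and $F$ is $C^2$, then for almost every $C$ all blocks of $JF(x)+C$ are injective for every $x$.*

**Proof.** Consider a block $B$ of size $s$. In a noninjective $m\times s$ matrix, some column is a combination of the others. Such matrices are therefore covered by $s$ polynomial images of $\mathbb R^{(m+1)(s-1)}$. The bad matrices $C_B$ are then covered by $s$ continuously differentiable images of a space of dimension

$$n+(m+1)(s-1)=ms-(m-n-s+1)<ms.$$

These images are null sets. □

Theorem 4.1 and Lemma 4.2 prove part 1 of Theorem 3.2.

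## 5. Problems with few objectives

In this section $R$ is admissible and every block has at least two variables. We construct runs along which the first column of the Jacobian tends to zero while its direction converges, up to sign. An invariant rule cannot see the length of this column, so it returns longer and longer directions.

For $M\in\Omega_R$, let $h$ be the first column of $M$, and let $\bar M$ be $M$ with this column replaced by zero. Put

$$r=R(M),\qquad y=Mr\leqq-e,\qquad a=-r_1.$$

We call $M$ a *trap matrix* if

$$h>0,\qquad a>0,\qquad\bar M\in\Omega,\qquad\frac32<\Theta:=\frac{2(1-\beta)}a\min_j\frac{|y_j|}{h_j}<2.\tag{6}$$

Trap matrices form an open set, because $R$ is continuous on $\Omega_R$. We denote by $B$ the block containing the index $1$. By Lemma 3.1, $M_B$ is injective for every trap matrix.

**Lemma 5.1.** *After renumbering the variables, a trap matrix exists. If $m<n+b$, the numbering can be chosen so that also $m<n+|B|$.*

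**Proof.** We first find $M^0\in\Omega_R$ and a block $B$ such that $M^0_B$ has positive entries and $r^0=R(M^0)$ satisfies $r^0_B\ne0$.

If $m\le n$ or $m\ge n+b$, take any $M^0\in\Omega_R$ with positive entries and any block on which $r^0$ is nonzero.

If $n<m<n+b$, take a block $B$ of size $b$. Require that $M^0_B$ have positive entries and, if $b<n$, that the rows of the remaining $m\times(n-b)$ matrix contain the origin in the interior of their convex hull. Since $m>n-b$, these conditions define a nonempty open subset of $\Omega$, which meets $\Omega_R$. The remaining columns admit no solution of (1), so $r^0_B\ne0$.

Renumber so that $B=\{1,\dots,|B|\}$. As $|B|\ge2$, there is a positive vector $p\in\mathbb R^{B}$ that is not parallel to $r^0_B$. Put

$$h=M_B^0p,\qquad y=M^0r^0,\qquad a=\frac{2(1-\beta)}{2-\beta/2}\min_j\frac{|y_j|}{h_j}.$$

The vectors $p$ and $r^0_B+ap$ are independent. Choose $T\in G$ whose block $B$ has them as its first two columns, and let $M=M^0T$. The first column of $M$ is $h$. By (3), $r=T^{-1}r^0$, so $r_1=-a$ and $Mr=y$. Thus $\Theta=2-\beta/2$. Finally, $a<\min_j|y_j|/h_j$ gives $\bar Mr=y+ah<0$, so $\bar M\in\Omega$. □

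The following lemma describes one step. In it, $o(1)$ denotes quantities that tend to zero with $\delta$, uniformly for fixed $R$, $M$ and $L$.

**Lemma 5.2.** *Let $M$ be a trap matrix, and let $F\in\mathcal C$ have Hessians bounded by $L$. Let $x\in\mathbb R^n$ and $s\ne0$, and let $p$ be supported in $B$ with $p_1=1$. Put*

$$T=[\,p/s,e_2,\dots,e_n\,],\qquad N=JF(x)T.$$

*Suppose that $|s|$, $\|p-e_1\|$ and $\|N-M\|$ are at most $\delta$, and that $\|\partial_1^2F-h\|\le\delta$ within distance $5|s|$ of $x$. If $\delta$ is small, then $JF(x)\in\Omega_R$, the direction at $x$ is $q=TR(N)$, and*

$$tq=\theta s\,(-e_1+o(1))\qquad\text{for }t=\theta s^2/a,\quad0<\theta\le4.\tag{7}$$

*The numbers $t\ge0$ that satisfy (2) form the interval $[0,(\Theta+o(1))s^2/a]$.*

**Proof.** We have $T\in G$, $N\in\Omega_R$ and $R(N)=r+o(1)$. Hence (3) gives the formula for $q$, and (7) follows. Also $JF(x)q=NR(N)=y+o(1)$. By Taylor's formula,

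$$\frac{F(x+tq)-F(x)-\beta tJF(x)q}{t}=(1-\beta)y+\frac{a\theta}2h+o(1).$$

The main term is negative in every component if $\theta<\Theta$, and positive in some component if $\theta>\Theta$. By convexity, the acceptable $t$ form a closed interval containing zero. □

**Lemma 5.3.** *Let $F\in\mathcal C$ satisfy $\partial_1F(0)=0$, and let*

$$M=[\,\partial_1^2F(0),\partial_2F(0),\dots,\partial_nF(0)\,]$$

*be a trap matrix. Then the origin is not substationary, and some run with all its Jacobians in $\Omega_R$ converges to it.*

**Proof.** The first claim holds because $JF(0)=\bar M\in\Omega$. Write $r=(-a,r')$. We look for iterates of the form

$$X_i(u,z)=(\epsilon_iu,\epsilon_i^2z),\qquad\epsilon_i=(-2)^{-i},\quad u\in\mathbb R,\quad z\in\mathbb R^{n-1}.$$

Let $\mathcal B$ be a closed ball centered at $\zeta_*=(\sqrt{2a/3},-\frac43r')$. At the center $a/u^2=3/2$. By (6) we can choose $\mathcal B$ so small that

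$$u>0,\qquad a/u^2<\Theta<2a/u^2\qquad\text{on }\mathcal B.\tag{8}$$

Uniformly for $\zeta=(u,z)\in\mathcal B$, we have $\partial_1F(X_i(\zeta))=\epsilon_iu\,h+o(|\epsilon_i|)$. So Lemma 5.2 applies with $p=e_1$, $s=\epsilon_iu$, and $\delta\to0$ as $i\to\infty$. The stepsize $\epsilon_i^2=4^{-i}$ corresponds to $\theta=a/u^2$. By (8), for large $i$ it is accepted and all larger trial steps are rejected.

Write $R(N)=\rho^i(\zeta)=(\rho_1,\rho')$. This is a continuous function of $\zeta$ that tends uniformly to $r$. The successor of $X_i(\zeta)$ is $X_{i+1}(\Phi_i(\zeta))$, where

$$\Phi_i(u,z)=\left(-2u-\frac{2\rho_1}u,\ 4z+4\rho'\right).$$

We claim that $\Phi_i(\mathcal B)\supseteq\mathcal B$ for all $i$ from some $i_0$ on. For $\hat\zeta=(\hat u,\hat z)\in\mathcal B$ define

$$\Psi(\hat\zeta,\rho)=\left(\frac{\sqrt{\hat u^2-16\rho_1}-\hat u}{4},\ \frac{\hat z}4-\rho'\right).$$

The map $\Psi(\cdot,r)$ fixes $\zeta_*$ and has Lipschitz constant at most $1/4$ on $\mathcal B$. Hence, for large $i$ and every $\hat\zeta\in\mathcal B$, the continuous map $\zeta\mapsto\Psi(\hat\zeta,\rho^i(\zeta))$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\zeta=(u,z)$. This point satisfies $2u^2+\hat uu+2\rho_1=0$ and $\hat z=4z+4\rho'$, that is, $\Phi_i(\zeta)=\hat\zeta$. The claim follows.

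Consider the points of $\mathcal B$ whose first $l$ successive images under $\Phi_{i_0},\Phi_{i_0+1},\dots$ lie in $\mathcal B$. They form a compact set, which is nonempty by the claim, and these sets decrease with $l$. If $\zeta$ belongs to all of them, the run from $X_{i_0}(\zeta)$ has $x^k\in X_{i_0+k}(\mathcal B)$ for every $k$. It therefore converges to the origin. □

**Proof of parts 2 and 3 of Theorem 3.2.** Take $M$ from Lemma 5.1 and any $P\in\mathbb R^{m\times n}$ with first column $h$. Let $H_j$ be the symmetric matrix whose first row is the $j$th row of $P$ and whose lower right $(n-1)\times(n-1)$ block is $\lambda I$. Since $h_j>0$, all $H_j$ are positive definite for large $\lambda$. Define

$$F_j^*(x)=(\bar Mx)_j+\tfrac12x^TH_jx.\tag{9}$$

Then $\partial_1F^*(x)=Px$, and Lemma 5.3 applies to $F^*$. This proves part 3.

Now let $m<n+b$, so that $m-|B|\le n-1$. As $M_B$ is injective, we can choose the last $n-1$ columns of $P$ so that, together with the columns of $M_B$, they span $\mathbb R^m$. For $v$ supported in $B\setminus\{1\}$ put

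$$\Xi_F(x,v)=JF(x)(e_1+v).\tag{10}$$

The map $\Xi_{F^*}$ vanishes at the origin, and its derivative there, $(x,v)\mapsto Px+\bar Mv$, is surjective. Let $S$ be a right inverse of this derivative. For every small $\eta>0$, the map $w\mapsto w-\Xi_F(Sw)$ sends the ball $\|w\|\le\eta$ into itself once $d(F,F^*)$ is small enough. By Brouwer's theorem, $\Xi_F$ has a zero $(\bar x,v)$ that tends to the origin as $d(F,F^*)\to0$.

Let $T=I+ve_1^T\in G$ and $\tilde F(x)=F(\bar x+Tx)$. Then $\partial_1\tilde F(0)=0$. The matrix attached to $\tilde F$ in Lemma 5.3 is close to $M$, so it is a trap matrix. That lemma gives a run for $\tilde F$ converging to the origin. By (3), its image is a run for $F$ converging to $\bar x$, which is not substationary. □

**Remark 3.** The theorem concerns rules without memory. If the blocks of $JF(x^0)$ are injective, a method may store this matrix and always select a solution of (1) that is shortest in the norm $\|\cdot\|_{JF(x^0)}$. It then converges by Lemma 2.1, using a geometry tied to the starting point.

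## 6. Special classes of rules

### 6.1. Interior-point rules

Consider a single block and $m\ge n$. Write (1) as $Jq+s=-e$, $s\geqq0$. The infeasible central path starting from $q=0$, $s=w=e$ is given by

$$Jq+s=(2\mu-1)e,\qquad J^Tw=\mu J^Te,\qquad s_jw_j=\mu,\qquad s,w>0,$$

for $0<\mu\le1$, see Mizuno et al. (1995). Eliminating $w$ gives the optimality condition for minimizing $\sum_j(s_j-\ln s_j)$ subject to the first equation. For $J\in\Omega^*$ this problem has a unique solution, also at $\mu=0$. By the implicit function theorem, the solution depends continuously on $(J,\mu)$. Let $R_{\rm ip}(J)$ be the limit of $q$ as $\mu\downarrow0$, extended arbitrarily to a rule on $\Omega$.

One may instead split $q=q^+-q^-$ and start all nonnegative variables at one. The limit then minimizes $\sum_i(v_i-\ln v_i)$ over $v=(q^+,q^-,s)$ subject to $Jq^+-Jq^-+s=-e$. This defines a rule $R_{\rm split}$ on all of $\Omega$, for any $m$ and $n$.

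**Corollary 6.1.** *For $m\ge n\ge2$, the rule $R_{\rm ip}$ converges on a dense subset of $\mathcal C$ if and only if $m\ge2n$. The rule $R_{\rm split}$ converges on every continuously differentiable $F$.*

**Proof.** We use a standard estimate for analytic centers. Suppose that $v>0$ minimizes $\sum_i(v_i-\ln v_i)$ on an affine subspace of $\mathbb R^N$, and that $v'\geqq0$ lies in this subspace. Then $\sum_i(1-1/v_i)(v_i'-v_i)=0$, whence

$$e^Tv\le e^Tv'+N.\tag{11}$$

For $q=R_{\rm ip}(J)$ and any solution $q'$ of (1), this gives $\|Jq\|_1\le\|Jq'\|_1+m\le2\|Jq'\|_1$. So $R_{\rm ip}$ is $2$-short. It is admissible, because $s$ depends only on the range of $J$. Theorem 4.1, Lemma 4.2 and Theorem 3.2 yield the first claim.

For $R_{\rm split}$, let $\bar J\in\Omega$ and take $v'$ in (11) from a fixed $\bar q$ with $\bar J\bar q\leqq-2e$. This bounds the rule near $\bar J$, and Lemma 2.1 applies. □

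### 6.2. Vertex rules

The starting points found in Lemma 5.3 may form a null set. For rules that return vertices, as $R_{\rm lp}$ does for a single block, we can say more when $m=n+1$.

**Theorem 6.2.** *Consider a single block and $m=n+1$. Let $R$ be admissible, and let $R(J)$ be a vertex of (1) for every $J\in\Omega^*$. Then every $F$ in some nonempty open subset of $\mathcal C$ has a nonempty open set of starting points whose runs are infinite, bounded, and without substationary accumulation points.*

**Proof.** *Construction.* Take a trap matrix $M$ with columns $h,M_2,\dots,M_n$. After a small perturbation, every $n\times n$ submatrix of $[e,M_2,\dots,M_n]$ is nonsingular. Since $\bar M\in\Omega$, we have $e^T\bar M\ne0$. A linear change of $x_2,\dots,x_n$ preserves these properties and achieves $e^T\bar M=e_2^T$.

Choose $\lambda_2=e$ and $\lambda_3,\dots,\lambda_n\in\mathbb R^m$ with $\lambda_i^T\bar M=e_i^T$. Choose $c$ outside the range of $M$, and define $F^*$ by (9) with $P=[h,c,0,\dots,0]$.

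Let $F$ be close to $F^*$, normalized by $F(0)=0$. We work in a small ball $U$ around the origin on which $JF\in\Omega$. Below, $o(1)$ is small when the radius of $U$, and then $d(F,F^*)$, are small. The constants $K$ do not depend on these choices.

*Coordinates.* Put $z_i=\lambda_i^TF(x)$ and $z'=(z_3,\dots,z_n)$. The map $x\mapsto(x_1,z_2,z')$ has derivative $I+o(1)$, so it is a chart. The Jacobian $JF(x)$ is noninjective exactly when the map (10) vanishes at $(x,v)$ for some $v$, which is then small. Up to $o(1)$, the derivative of (10) is

$$(x,v)\mapsto x_1h+x_2c+\bar Mv,$$

and this is invertible in $(x_1,x_2,v)$. By the implicit function theorem, the singular points near the origin form a graph $(x_1,z_2)=(\varphi_1(z'),\varphi_2(z'))$ with Lipschitz constant $o(1)$. The graph passes arbitrarily near the origin as $d(F,F^*)\to0$. Define

$$s=x_1-\varphi_1(z'),\qquad g=z_2-\varphi_2(z'),\qquad\sigma=|s|+|g|.$$

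Let $\bar x$ be the singular point with the same $z'$ as $x$, and let $p=e_1+v$ span the kernel of $JF(\bar x)$. Then $x-\bar x=se_1+ge_2+o(1)\sigma$, and so

$$JF(x)p=sh+gc+o(1)\sigma.\tag{12}$$

*One step.* Let $g>0$, so that $JF(x)\in\Omega^*$. Write the direction as $q=\alpha p+q'$ with $q'_1=0$. At least $n$ components of $JF(x)q$ equal $-1$. These equations, (12) and the nonsingularity of the submatrices give

$$1+\|q'\|\le K|\alpha|\sigma.$$

In any such component, (2) and strong convexity give $t\alpha^2\le t\|q\|^2\le K$. Hence $t|\alpha|\le K\sigma$ and $t\|q'\|\le K\sigma^2$. For $x^+=x+tq$ it follows that

$$\|x^+-x\|\le K\sigma,\qquad\|F(x^+)-F(x)\|\le K\sigma^2.$$

All objectives decrease, so $\|F(x^+)-F(x)\|_1=z_2-z_2^+$. This bounds the change in $z'$ and shows that $g-g^+=(1+o(1))(z_2-z_2^+)$. Thus, with one constant $K$,

$$0\le g-g^+\le K\sigma^2,\qquad\|z'^+-z'\|\le K(g-g^+),\qquad|s^+|\le K\sigma,\tag{13}$$

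and $|s^+-s-tq_1|\le K\sigma^2$.

Fix $\gamma\in(\Theta-1,1)$. If $|s|\ge\Lambda g$ with $\Lambda$ large, then (12) allows us to apply Lemma 5.2 with a small $\delta$. The accepted step has $\theta$ in an arbitrarily small neighborhood of $[\Theta/2,\Theta]$, and $|1-\theta|\le\Theta-1$ on that interval. By (7), we can therefore fix $\Lambda$, $U$ and the neighborhood of $F^*$ so that

$$|s|\ge\Lambda g\quad\Longrightarrow\quad|s^+|\le\gamma|s|.\tag{14}$$

*An invariant region.* Put $\Lambda'=K(\Lambda+1)/\gamma$ and take a small $\eta>0$ with $K(1+\Lambda')^2\eta\le1-\gamma$. Suppose that

$$0<g<\eta,\qquad|s|\le\Lambda'g.\tag{15}$$

By (13), $\gamma g\le g^+\le g$. Moreover $|s^+|\le\gamma\Lambda'g$, by (14) if $|s|\ge\Lambda g$ and by (13) otherwise. So (15) holds at $x^+$ as well. By (13), the total change of $z'$ over all steps is at most $K\eta$.

For small $\eta$, every run starting from (15) with $\|z'\|<\eta$ thus stays in a compact subset of $U$. These starting points contain a nonempty open set, and $U$ contains no substationary point. □

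### 6.3. Blocks of size one

The assumption on the block sizes in Theorem 3.2 cannot be dropped. With single variables as blocks, the parameter $\Theta$ can no longer be adjusted by a change of coordinates, and the Armijo step may overshoot enough to escape.

**Proposition 6.3.** *Let $m=1$, $n=2$ and $\beta\le1/10$, with blocks $\{1\}$ and $\{2\}$. For a gradient $g\ne0$ put $R(g)=-\frac12(1/g_1,1/g_2)^T$ if $g_1g_2\ne0$, and $R(g)=-g/\|g\|^2$ otherwise. This rule is admissible and converges on every $F\in\mathcal C$.*

**Proof.** Admissibility is immediate. Suppose that a run has a nonstationary accumulation point. Then $\lim F(x^k)>\min F$, so all accumulation points are nonstationary. Since $t_k\to0$, there is a subsequence with $t_{k+1}<t_k$ and $x^k\to\bar x$. By Lemma 2.1 and symmetry, we may assume that $0\ne g_1^k\to0$ along it, while $g_2^k$ has a nonzero limit.

Let $h=\partial_1^2F(\bar x)$. At a point near $\bar x$ with $g_1\ne0$, write $t=2\theta g_1^2/h$. For bounded $\theta$, Taylor's formula gives

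$$\frac{F(x+tq)-F(x)+\beta t}{t}=\frac\theta4-(1-\beta)+o(1),\qquad g_1^+=g_1(1-\theta+o(1)).$$

Hence the accepted step satisfies $1.8-o(1)\le\theta_k\le4$. It follows that $x^{k+1}\to\bar x$ and $g_1^{k+1}\ne0$. At $x^{k+1}$ the same stepsize $t_k$ corresponds to

$$\theta=\frac{\theta_k}{(\theta_k-1)^2}+o(1)<3<4(1-\beta).$$

It is therefore acceptable there, contradicting $t_{k+1}<t_k$. □

## 7. Conclusions and further research

For deterministic rules that see only the current Jacobian and are continuous on a dense open set, affine invariance is compatible with generic convergence from all starting points exactly when $m\ge2n$. In that range it is enough to maximize $e^TJq$ over the optimal solutions of the original subproblem, with an invariant tie-break. For blocks of at least two variables the threshold is $n+b$.

Several questions remain. We do not know the threshold for convergence from almost every starting point; Theorem 6.2 excludes only vertex rules at $m=n+1$. Randomized rules are not covered by our results. For invariance under rescaling of single variables, Section 4 shows that $m\ge n+1$ is sufficient, while Proposition 6.3 shows that it is not always necessary. Finally, we have not treated sign constraints, under which the subproblem also depends on the active set.

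## References

Assunção, P. B., Ferreira, O. P., & Prudente, L. F. (2021). Conditional gradient method for multiobjective optimization. *Computational Optimization and Applications*, *78*, 741–768.

Byrd, R. H., Marazzi, M., & Nocedal, J. (2004). On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, *99*, 127–148.

Chayti, E. M., Mirrokni, A., & Jaggi, M. (2026). Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773.

Deuflhard, P. (2004). *Newton methods for nonlinear problems: Affine invariance and adaptive algorithms*. Berlin: Springer.

Fliege, J., Graña Drummond, L. M., & Svaiter, B. F. (2009). Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, *20*(2), 602–626.

Fliege, J., & Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, *51*(3), 479–494.

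Fliege, J., Vaz, A. I. F., & Vicente, L. N. (2019). Complexity of gradient descent for multiobjective optimization. *Optimization Methods & Software*, *34*(5), 949–959.

Grad, S.-M., Illés, T., & Rigó, P. R. (2026). New computable algorithms for smooth multiobjective optimization problems. *European Journal of Operational Research*. https://doi.org/10.1016/j.ejor.2026.07.047

Hu, Z., Ho, K., & Yu, Y. (2026). A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

Illés, T., & Lovics, G. (2018). Approximation of the whole Pareto optimal set for the vector optimization problem. *Acta Polytechnica Hungarica*, *15*(1), 127–148.

Mizuno, S., Todd, M. J., & Ye, Y. (1995). A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. *Mathematics of Operations Research*, *20*(1), 135–162.

Powell, M. J. D. (1970). A hybrid method for nonlinear equations. In P. Rabinowitz (Ed.), *Numerical methods for nonlinear algebraic equations* (pp. 87–114). London: Gordon and Breach.

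Whitney, H. (1936). Differentiable manifolds. *Annals of Mathematics*, *37*(3), 645–680.

Whitney, H. (1944). The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Annals of Mathematics*, *45*(2), 247–293.
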